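# Shot noise makes the training of wide quantum neural networks BQP-complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wide quantum neural networks trained by gradient descent converge to Gaussian processes, and when their fixed gates are Clifford the limit can be computed classically. We prove that this conclusion depends on the gradients being essentially exact. We construct a training set and a wide Clifford network, with a uniformly random trainable rotation on every qubit of every layer, for which exact gradient descent gives a classically samplable output at all late times. If each expectation value is instead estimated from a fixed number $S\ge1$ of shots, then after $S$ times a polynomial number of steps the same network evaluates any quantum circuit supplied as its input. Predicting the output of the trained network is therefore BQP-complete, and the hardness is created by the measurement noise. The proof rests on a description of fixed-shot training for every architecture with small light cones. At short times, single-shot estimates suffice to reach the Gaussian limit. On a longer time scale, the parameters follow an explicit drift and diffusion that change the tangent kernel.

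## 1 Introduction

A quantum neural network is a parametric quantum circuit whose measured output is fitted to data. One would like training to start from uninformed parameters and to arrive at a function that is hard to compute classically. The standard provable advantages avoid this difficulty by making the hard circuit a fixed, untrained part of the model [4, 5].

Training is best understood at large width. Girardi and De Palma [1] extended the theory of the neural tangent kernel (NTK) [6] to networks whose output is a sum of single-qubit observables over $m$ qubits. They proved that, if the light cones are small, the parameters barely move and the trained network converges to a Gaussian process. They pointed out that their hypotheses leave room for quantum advantage, and that it was unknown whether the parameters of a hard circuit can be found variationally.

Later results point against an advantage. For gradient flow, the convergence is uniform in the training time [2]. If the fixed gates are Clifford and the trainable gates are Pauli rotations, then the NTK and the mean of the trained network can be estimated classically in polynomial time, and Ref. [3] concludes that such networks have no quantum advantage. This agrees with the simulation results for random circuits [7] and with the conjectured link between trainability and simulability [8].

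These results on training concern gradients that are essentially exact. Ref. [1] does allow measurement noise, but it requires the variance to decrease with time and with the loss. At bounded depth, its bound on the total number of measurements is of order $m^4$. In an experiment, the number of shots per estimate is usually fixed. We show that this difference changes the computational complexity of training.

### 1.1 Our results

Let $S$ be the number of shots per estimate. Let $N$ be the normalization of the model, typically of order $\sqrt m$.

Our main result is Theorem 4.1. It gives a Clifford network that satisfies the width and kernel hypotheses of [1], together with a training set whose labels specify a linear combination of expectation values of universal quantum circuits.

- With exact gradients, the trained network is a classically samplable Gaussian, however long the training lasts.
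- With any finite $S$, including $S=1$, the network learns the correct function after $S$ times a polynomial number of steps.

The network, the data, the initialization and the learning rate are the same in the two cases. The architecture contains no fixed non-Clifford gate. It is the shot noise that turns the random rotations into $\mathsf T$ gates. As a consequence, fixed-shot training of wide Clifford networks is BQP-complete (Corollary 4.2).

To prove this, we describe fixed-shot training for an arbitrary architecture. On the time scale $N^2S$, the parameters follow an explicit drift and diffusion (Theorem 3.1). For times much shorter than $NS$, the Gaussian limit of [1] survives (Theorem 3.2). In particular, at bounded depth this limit is reached with a number of circuit executions that does not depend on the width.

The mechanism has a classical precedent. Label noise makes gradient descent drift along the set of zero loss towards flat minima [9, 10], and this drift can take a model out of the kernel regime [11, 12]. Our generator is a counterpart of the one obtained by Li, Wang and Arora [11], following Katzenberger [13]. They keep the model fixed and send the learning rate to zero. We keep the learning rate fixed, let the width grow, and obtain the polynomial error bounds that a complexity statement needs. In the quantum setting, it is known that few-shot estimates give a convergent stochastic gradient method [14], that lazy training tolerates noise [15], and that noise helps to escape saddle points [16]. We know of no earlier result in which shot noise makes a classically simulable training procedure BQP-complete.

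Section 2 fixes the notation. Section 3 treats general networks, and Section 4 contains the main theorem. Both sections state their results first and prove them afterwards. Section 5 discusses limitations and open questions.

## 2 Wide quantum neural networks and their measurements

### 2.1 The model function

We use the architecture of [1]. The circuit $U(\Theta,x)$ acts on $|0^m\rangle$ and has $L$ layers. Each layer first applies to every qubit a rotation $e^{-i\theta_iG_i/2}$, with its own parameter $\theta_i$ and a generator of spectrum $\{\pm1\}$. It then applies gates that depend only on the input $x$. These act on single qubits and on a fixed family of disjoint pairs. Our angles are twice those of [1], which only rescales the learning rate. The model function is

$$f(\Theta,x)=\frac1N\sum_{k=1}^m f_k(\Theta,x),\qquad f_k=\langle 0^m|U^\dagger O_kU|0^m\rangle ,$$

where $O_k$ is a traceless observable of qubit $k$ with $\|O_k\|\le1$. A *shot* is one run of the circuit followed by a measurement of all the $O_k$, with outcomes $o_k$.

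The past light cone $\mathcal N_k$ is the set of parameters from which output $k$ can be reached along the wires and the pairs. The future light cone of parameter $i$ is $\mathcal M_i=\{k:i\in\mathcal N_k\}$. Their maximal sizes are $|\mathcal N|$ and $|\mathcal M|$. Outcomes with pairwise disjoint past light cones are mutually independent.

**Assumption 2.1.** The entries of $\Theta_0$ are independent and uniform on $[0,2\pi)$, and $\mathbb E f_k(\Theta_0,x)=0$ for all $k$ and $x$.

Given training inputs $x^{(1)},\dots,x^{(n)}$ with labels $Y\in\mathbb R^n$, we use the following notation.

| Symbol | Meaning |
|---|---|
| $F_a=f(\Theta,x^{(a)})$ | outputs on the training inputs |
| $r=F-Y$ | residual |
| $J_{ia}=\partial_iF_a$ | Jacobian |
| $K=J^TJ$, $\ K_x=J^T\nabla f(\cdot,x)$ | empirical NTK |
| $\bar K$, $\bar K_x$ | their expectations at initialization |

### 2.2 Gradient descent with a fixed number of shots

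At each step, $F_a$ is estimated by the average of $N^{-1}\sum_ko_k$ over $S$ shots. The entry $J_{ia}$ is estimated by the parameter-shift rule [17]. This takes half the difference of two such averages, with $\theta_i$ shifted by $\pm\pi/2$. All shots are independent. We allow two versions of this rule.

- The *local* estimator sums only the outcomes with $k\in\mathcal M_i$. Any $S\ge1$ is allowed.
- The *global* estimator, used in [1, Section 5], sums all the outcomes. Any $S\ge m$ is allowed.

We also allow exact gradients, written $S=\infty$. Gradient descent on the loss $|r|^2/2$, with constant learning rate $\eta$, reads

$$\Theta_{t+1}=\Theta_t-\eta\,(J+Z)(r+\xi). \tag{1}$$

Given $\Theta_t$, the errors $\xi_a$ and $Z_{ia}$ are centered and mutually independent. We write

$$\operatorname{Var}\xi_a=V_a(\Theta)/S,\qquad \operatorname{Var}Z_{ia}=w_{ia}(\Theta)/N^2,\qquad V=\operatorname{diag}(V_a).$$

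### 2.3 Local averages

Fix $0<\lambda\le1/\eta$. Let $\mathcal G=\{\Theta:\lambda\preceq K(\Theta)\preceq1/\eta\}$, and let $\tau$ be the first time at which $\Theta_t\notin\mathcal G$. Let $B\ge2$ be an upper bound on each of

$$L,\quad|\mathcal M|,\quad|\mathcal N|,\quad m/N^2,\quad N^2/m,\quad\log m,\quad n,\quad|Y|,\quad1/\eta,\quad1/\lambda .$$

We write $X\lesssim X'$, or $X=O_B(X')$, if $|X|\le B^CX'$ for an absolute constant $C$. As in [1], a network is wide when $N$ is large compared with a power of $B$. The theorems of Section 3 are trivial otherwise, so we assume this in their proofs.

**Definition 2.2.** A *local average* is a function $h=N^{-2}\sum_jh_j$ with $O_B(N^2)$ terms, such that:

- each term depends on $O_B(1)$ parameters;
- each parameter enters $O_B(1)$ terms;
- each term and its partial derivatives up to order four are $O_B(1)$.

A local average satisfies

$$|d^ph[u_1,\dots,u_p]|\lesssim\prod_{j}\|u_j\|_\infty\quad(0\le p\le4),\qquad|\nabla h|\lesssim1/N. \tag{2}$$

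By the parameter-shift rule, all partial derivatives of $f_k$ are bounded by $1$. Hence $f/N$, $V_a$ and the entries of $K$ and $K_x$ are local averages. Moreover, $|J_{ia}|\lesssim1/N$.

## 3 Noisy training has two time scales

### 3.1 The slow dynamics and the Gaussian regime

For $\Theta\in\mathcal G$, let $\Sigma$ be the unique solution of

$$\Sigma=(1-\eta K)\,\Sigma\,(1-\eta K)+\eta^2KVK. \tag{3}$$

Thus $\Sigma/S$ would be the stationary covariance of the residual if $K$ and $V$ were frozen. Define the drift and the diffusion coefficients

$$\beta=-\eta N^2\sum_{a,b}(K^{-1}\Sigma)_{ab}\,\nabla^2F_b\,\nabla F_a,\qquad\nu_i=\frac{\eta^2}2\sum_a(\Sigma+V)_{aa}\,w_{ia},$$

and the operators

$$\mathcal L_0h=\beta\cdot\nabla h+\sum_i\nu_i\,\partial_i^2h,\qquad\mathcal Lh=\mathcal L_0h-(J^T\nabla h)^TK^{-1}\mathcal L_0F. \tag{4}$$

The last term keeps the training outputs fixed, since $\mathcal LF=0$. For a local average, $\mathcal Lh\lesssim1$ on $\mathcal G$.

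**Theorem 3.1 (Slow dynamics).** Under Assumption 2.1, for every local average $h$ and every integer $T\le BN^2S$,

$$\mathbb E\max_{t\le T\wedge\tau}\Big|h(\Theta_t)-h(\Theta_0)-\frac1{N^2S}\sum_{t'<t}\mathcal Lh(\Theta_{t'})\Big|\lesssim N^{-1/2}.$$

For example, if $n=1$ then $\beta=-\frac{\eta^2N^2V}{2(2-\eta K)}\nabla K$. The noise pushes the network towards a smaller tangent kernel.

**Theorem 3.2 (Gaussian regime).** Suppose in addition that $2\lambda\preceq\bar K\preceq1/(2\eta)$, and let $\Gamma=\max_\Theta\operatorname{Tr}(KVK)$. For every $t\le NS$ there is an event $\mathcal E$ of probability $1-O_B(N^{-1/2})$ such that

$$\mathbb E\big[|r_t|^2\,1_{\mathcal E}\big]\le(1-\eta\lambda)^t\,\mathbb E|r_0|^2+\frac{\eta\Gamma}{\lambda S}+O_B(N^{-1/2}). \tag{5}$$

Furthermore, for every input $x$,

$$\mathbb E\min\Big\{1,\big|f(\Theta_t,x)-f(\Theta_0,x)-\bar K_x^T\bar K^{-1}(r_t-r_0)\big|\Big\}\lesssim N^{-1/4}+\frac t{NS}. \tag{6}$$

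Once $r_t$ is small, (6) is the solution of the linearized model, whose Gaussian limit is computed in [1].

**Remark (One shot is enough).** Take the local estimator with $S=1$. Take $\eta\le\lambda\varepsilon/\Gamma$ and $t=\lceil(\eta\lambda)^{-1}\log(1+\mathbb E|r_0|^2/\varepsilon)\rceil$. The right side of (5) is then at most $2\varepsilon+O_B(N^{-1/2})$.

Parameters whose sets $\bigcup_{k\in\mathcal M_i}\mathcal N_k$ are disjoint can be shifted in the same run without changing the law of (1). A greedy colouring therefore implements one step with at most $n(1+2|\mathcal M|^2|\mathcal N|^2)$ runs. At bounded depth and with $N^2\propto m$, the total number of runs does not depend on $m$.

### 3.2 Some useful lemmas

We write $\|\cdot\|_p$ for the $L^p$ norm of a random variable, with $p$ an absolute constant.

**Lemma 3.3 (Moments).** Let $\kappa=1+N\max_{i,a}|Z_{ia}|$. Conditionally on $\Theta_t$,

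$$\|\xi\|_p\lesssim S^{-1/2},\qquad\|\kappa\|_p\lesssim1,\qquad\|J^TZ\|_p\lesssim1/N.$$

Each $w_{ia}$ is $O_B(1)$ and is $O_B(1)$-Lipschitz in the sup norm. Finally, $\|r_0\|_p\lesssim1$, and $\|h(\Theta_0)-\mathbb Eh(\Theta_0)\|_p\lesssim1/N$ for every local average $h$.

*Proof.* The outcomes of a shot split into at most $|\mathcal M||\mathcal N|$ classes of independent bounded variables. Hoeffding's inequality, applied to each class, shows that $\xi_a$ has subgaussian norm $O_B(S^{-1/2})$.

The subgaussian norm of $Z_{ia}$ is $O_B(1/N)$. For the local estimator this holds because $|Z_{ia}|\le2|\mathcal M|/N$. For the global estimator it follows from the previous argument and $S\ge m$. The bound on $\kappa$ follows because $\log m\le B$. The bound on $J^TZ$ follows from independence and $|\nabla F_a|\lesssim1$.

For the local estimator, $w_{ia}$ is $1/(4S)$ times a sum of $O_B(1)$ covariances of outcomes, each depending on $O_B(1)$ parameters. For the global estimator, it is $N^2/(4S)$ times the sum of two shifts of $V_a$. This gives the claims on $w_{ia}$. The last two bounds follow from the same splitting into independent classes and from Assumption 2.1. ∎

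Let $\sigma$ be the minimum of $\tau$ and the first time at which $|r_t|>\sqrt N$. For one step from $\Theta$ to $\Theta'=\Theta+\Delta$, put

$$e=\kappa\,(|r|+|\xi|),\qquad\rho=|r|+S^{-1/2}.$$

Then $\|e\|_p\lesssim\rho$ conditionally on $\Theta$. By (1), (2) and Taylor's formula, $\|\Delta\|_\infty\lesssim e/N$, $|r'|\lesssim e$, and

$$r'=(1-\eta K)r-\eta K\xi+e',\qquad|e'|\lesssim\|J^TZ\|\,e+e^2/N. \tag{7}$$

**Lemma 3.4 (The residual).**

1. $\|r_t1_{t\le\sigma}\|_6\lesssim(1-\eta\lambda/2)^t+S^{-1/2}$.
2. Inequality (5) holds for every $t$ with $\mathcal E=\{t\le\sigma\}$.
3. If $T\le BN^2S$, then $\mathbb P\big(\max_{t\le T\wedge\tau}|r_t|>\sqrt N\big)\lesssim1/N$.

*Proof.* On $\{t<\sigma\}$ we have $\|1-\eta K\|\le1-\eta\lambda$ and $|r|\le\sqrt N$. Hence, conditionally on $\Theta_t$, $\|e'\|_6\lesssim N^{-1/2}\rho$. By (7),

$$\|r'\|_6\le(1-\eta\lambda/2)|r|+O_B(S^{-1/2}).$$

Iterating gives part 1. Since $\xi$ is centered, we also have

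$$\mathbb E|r'|^2\le(1-\eta\lambda)|r|^2+\eta^2\Gamma/S+O_B(N^{-1/2}\rho^2).$$

Iterating this and using part 1 gives part 2. By Markov's inequality, the probability in part 3 is at most

$$N^{-3}\sum_{t\le T}\mathbb E\big[|r_t|^61_{t\le\sigma}\big]\lesssim N^{-3}(1+T/S^3)\lesssim1/N.\qquad∎$$

The next lemma removes the fast fluctuations of the residual. It is an instance of the perturbed test function method [18].

**Lemma 3.5 (Corrected observables).** Let $h$ be a local average. There is a function $\tilde h=h-c\cdot r+r^TQr$ such that $c(\Theta)\lesssim N^{-1}$ and $Q(\Theta)\lesssim N^{-2}$ everywhere, $c=K^{-1}J^T\nabla h$ on $\mathcal G$, and, for $T\le BN^2S$,

$$\mathbb E\max_{t\le T\wedge\sigma}\Big|\tilde h(\Theta_t)-\tilde h(\Theta_0)-\frac1{N^2S}\sum_{t'<t}\mathcal Lh(\Theta_{t'})\Big|\lesssim\frac{\sqrt{1+T/S}}{N^2}. \tag{8}$$

*Proof.* We need to invert $K$ and the self-adjoint map $\mathcal T X=X-(1-\eta K)X(1-\eta K)$. On $\mathcal G$, both have spectrum in $[B^{-2},B]$. To extend the inverses to all $\Theta$, fix a smooth function $\iota$, supported in $[0,3B]$, with $\iota(u)=1/u$ on $[B^{-2}/2,2B]$ and with derivatives of each fixed order $O_B(1)$. We use $\iota(K)$ and $\iota(\mathcal T)$ in place of the inverses. The formula $\iota(K)=\int\hat\iota(u)e^{iuK}du$ shows that these matrix functions have derivatives of order $O_B(1)$.

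*Step 1: the linear correction.* Put $c=\iota(K)J^T\nabla h$ and $h_1=h-c\cdot r$. The functions $Nc$, $r/N$ and $h_1$ satisfy the first bound in (2) for $p\le3$. Define

$$H=\nabla^2h-\sum_ac_a\nabla^2F_a,\qquad P_{ab}=\nabla F_a\cdot\nabla c_b,$$

$$W_0=J^THJ-PK-KP^T,\qquad W=W_0+N^{-2}\operatorname{diag}_a\Big(\sum_iw_{ia}H_{ii}\Big).$$

The norm of a bilinear form on $\ell^\infty$ bounds the sum of the moduli of its diagonal entries. Hence $N^2P$ and $N^2W$ are $O_B(1)$ and $O_B(1)$-Lipschitz in the sup norm.

Now let $\Theta\in\mathcal G$. The vector $v=\nabla h-Jc$ is the projection of $\nabla h$ onto the kernel of $J^T$, and

$$\nabla h_1=v-\sum_ar_a\nabla c_a,\qquad\nabla^2h_1=H-\sum_a\big(\nabla c_a\nabla F_a^T+\nabla F_a\nabla c_a^T+r_a\nabla^2c_a\big).$$

Expand $h_1(\Theta+\Delta)$ to second order and take the conditional expectation. The Taylor remainder and the terms $r_a\nabla^2c_a$ contribute $O_B(\rho^3/N^3)$. The noise $Z$ pairs only with the diagonal of the Hessian, where the terms $\nabla c_a\nabla F_a^T$ and their transposes contribute $O_B(\rho^2/N^4)$. Writing $\simeq$ for equality up to $O_B((\rho^2+\rho^3)/N^3)$, we obtain

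$$\mathbb E\,h_1(\Theta')-h_1(\Theta)\simeq r^TXr+\frac{\eta^2}{2S}\operatorname{Tr}(WV),\qquad X=\frac\eta2(P+P^T)+\frac{\eta^2}2W.$$

*Step 2: the quadratic correction.* Put $Q=\iota(\mathcal T)X$. Then $N^2Q$ is $O_B(1)$ and $O_B(1)$-Lipschitz, and $\mathcal TQ=X$ on $\mathcal G$. By (7),

$$\mathbb E\,r'^TQ(\Theta')r'-r^TQr\simeq-r^TXr+\frac{\eta^2}S\operatorname{Tr}(QKVK)=-r^TXr+\frac1S\operatorname{Tr}(X\Sigma).$$

The last equality holds because (3) says $\mathcal T\Sigma=\eta^2KVK$. Adding the two steps gives

$$\mathbb E\,\tilde h(\Theta')-\tilde h(\Theta)\simeq\frac1S\Big[\eta\operatorname{Tr}(P\Sigma)+\frac{\eta^2}2\operatorname{Tr}\big(W(\Sigma+V)\big)\Big]. \tag{9}$$

*Step 3: identification of the generator.* Let $G_{ab}=v\cdot\nabla^2F_b\nabla F_a$. Differentiating the identity $\nabla F_b\cdot v=0$ along $\nabla F_a$ gives $PK=G+J^THJ$. Therefore $W_0=-PK-G^T$.

Equation (3) is equivalent to $\eta(\Sigma+V)=K^{-1}\Sigma+\Sigma K^{-1}$. Since $W_0$ is symmetric,

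$$\frac{\eta^2}2\operatorname{Tr}\big(W_0(\Sigma+V)\big)=\eta\operatorname{Tr}(W_0K^{-1}\Sigma)=-\eta\operatorname{Tr}(P\Sigma)+N^{-2}\beta\cdot v.$$

The bracket in (9) thus equals $N^{-2}\big(\beta\cdot v+\sum_i\nu_iH_{ii}\big)=N^{-2}\mathcal Lh$.

*Step 4: summation.* Since $J^Tv=0$, the increment of $\tilde h$ is

$$-\eta\,v^TZ(r+\xi)+O_B(e^2/N^2).$$

As $|v|\le|\nabla h|\lesssim1/N$, its conditional $L^2$ norm is $O_B((\rho+\rho^2)/N^2)$. By Lemma 3.4,

$$\sum_{t<T}\mathbb E[\rho_t^p1_{t<\sigma}]\lesssim1+T/S\qquad(p=2,3,4).$$

We sum the errors in (9) and apply Doob's inequality to the martingale part. The left side of (8) is at most $O_B\big(N^{-3}(1+T/S)+N^{-2}\sqrt{1+T/S}\big)$. The second term dominates because $T/S\le BN^2$. ∎

### 3.3 Proof of Theorem 3.1

Outside the event of Lemma 3.4(3), we have $T\wedge\sigma=T\wedge\tau$, and $|\tilde h-h|\lesssim N^{-1/2}$ up to that time. There the claim follows from (8). The excluded event has probability $O_B(1/N)$, and on it the quantity to be bounded is $O_B(1)$. ∎

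### 3.4 Proof of Theorem 3.2

Apply Theorem 3.1 and Lemma 3.3 to the entries of $K$ and $K_x$. Since $t\le NS$,

$$\mathbb E\max_{t'\le t\wedge\tau}\big(\|K(\Theta_{t'})-\bar K\|+|K_x(\Theta_{t'})-\bar K_x|\big)\lesssim N^{-1/2}. \tag{10}$$

If $\tau\le t$, this maximum is at least $\lambda$. Together with Lemma 3.4(3), this shows that $\mathcal E=\{t<\sigma\}$ has probability $1-O_B(N^{-1/2})$. Lemma 3.4(2) gives (5).

Next take $h=f(\cdot,x)/N$. On $\mathcal G$,

$$N\tilde h=f-K_x^TK^{-1}r+O_B(|r|^2/N).$$

By (8), the change of $f-K_x^TK^{-1}r$ between times $0$ and $t$, restricted to $\mathcal E$, has $L^1$ norm $O_B(N^{-1/2}+t/(NS))$. It remains to replace $K_x^TK^{-1}$ by $\bar K_x^T\bar K^{-1}$ at both times. For nonnegative variables, $\mathbb E\min\{1,XX'\}\le(\mathbb EX\,\mathbb EX')^{1/2}$. By (10) and Lemma 3.4, the replacement therefore costs $O_B(N^{-1/4})$. ∎

## 4 Noisy training is universal for quantum computation

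### 4.1 The learning problem

We write $\mathsf X,\mathsf Z,\mathsf H,\mathsf S,\mathsf T$ for the usual single-qubit gates. Fix $q$ qubits and matchings $\mathcal P_1,\dots,\mathcal P_\ell$ of these qubits. A *program* $x$ consists of layers $C_0,\dots,C_\ell$ of single-qubit Clifford gates and layers $E_1,\dots,E_\ell$ of controlled-$\mathsf Z$ gates. The layer $E_t$ acts on some of the pairs of $\mathcal P_t$. For $\alpha\in\mathbb R^{q\ell}$, let

$$U_x(\alpha)=C_\ell R_\ell E_\ell\cdots C_1R_1E_1C_0,\qquad R_t=\bigotimes_{p=1}^qe^{-i\alpha_{pt}\mathsf Z/2},$$

$$g(x;\alpha)=\langle0^q|U_x(\alpha)^\dagger\,\mathsf Z_1\,U_x(\alpha)|0^q\rangle .$$

Let $g(x)$ be the value when every angle is $\pi/4$, so that every rotation is a $\mathsf T$ gate. Let $\bar g(x)$ be the average over uniform angles. We also admit two symbols $0$ and $1$, for which $g$ is constantly $0$ and $1$, respectively.

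An input is a tuple $\mathbf x=(x_1,\dots,x_d)$ of programs or symbols. The target function is

$$c_y(\mathbf x)=\sum_{j=1}^dy_j\,g(x_j),\qquad\|y\|_1\le1,$$

where $y$ is unknown. The training set has $d+4$ examples. The first $d$ are the unit vectors in $\{0,1\}^d$, with labels $y_1,\dots,y_d$. The other four are fixed additional inputs with label $0$, which we call *probes*.

### 4.2 The main theorem

In this section, $O(\cdot)$ hides only absolute constants.

**Theorem 4.1 (Shot noise creates universality).** There is an absolute constant $C_0$ with the following property. Let $\varepsilon\in(0,1)$, and let $s\ge\max\{C_0,dq\ell/\varepsilon\}$ and $R\ge s^{C_0}$ be integers. In time polynomial in $R$, and without knowing $y$, one can construct a network, a learning rate $\eta=s^{-O(1)}$ and an integer $T_0\le s^{O(1)}R$ such that:

- the network has $m=s^{O(1)}R$ qubits, normalization $N=\sqrt R$, depth $O(\ell+\log s)$ and light cones of size $s^{O(1)}$;
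- all generators are $\mathsf Z$, all fixed gates are Clifford for every input, and each $O_k$ is $\mathsf Z$ or $0$;
- Assumption 2.1 holds, $\bar K$ does not depend on $R$, and $1/2\preceq\bar K\preceq1/(2\eta)$.

Moreover, the following hold for every $y$ and every input $\mathbf x$.

**(a) Exact gradients.** If $S=\infty$, then for every $t\ge R$ the law of $f(\Theta_t,\mathbf x)$ is within Lévy–Prokhorov distance $\varepsilon$ of the Gaussian law with

$$\text{mean}\quad\sum_jy_j\,\bar g(x_j),\qquad\text{variance}\quad\frac12\sum_j\operatorname{Var}_\alpha g(x_j;\alpha).$$

**(b) Finitely many shots.** For every finite $S$ allowed in Section 2.2, at time $T=ST_0$,

$$\mathbb P\big(|f(\Theta_T,\mathbf x)-c_y(\mathbf x)|>\varepsilon\big)\le\varepsilon .$$

The width hypothesis of [1] is $L^2m^2|\mathcal M|^6|\mathcal N|^4N^{-5}\log N\to0$. Here this quantity is $s^{O(1)}R^{-1/2}\log R$, so it is small already at polynomial width. If $\ell=O(\log s)$, the network also has logarithmic depth.

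The Gaussian law in (a) can be sampled classically, to accuracy $\varepsilon$, in polynomial time. Indeed, as observed in [3], the first two moments of $g$ are unchanged if the angles are restricted to multiples of $\pi/2$. The circuit is then Clifford and can be simulated efficiently [19].

**Corollary 4.2 (BQP-completeness).** Consider the following promise problem. We are given a network with Clifford fixed gates, a training set, a learning rate, an input $x$, and integers $S$ and $T$ in unary. We must decide whether $f(\Theta_T,x)\ge1/2$ or $f(\Theta_T,x)\le-1/2$, given that one of the two holds with probability at least $0.9$. This problem is BQP-complete. It remains so for $S=1$ and for the wide networks of Theorem 4.1.

### 4.3 The network

We use the following constants:

$$\zeta=s^{-6},\qquad\delta=\zeta^{10},\qquad D=3\cdot2^{l}-2\in[s^{75},3s^{75}],\qquad M=sD^2,$$

$$\eta=M^{-4},\qquad\lambda=\tfrac14,\qquad\Lambda=\tfrac74\eta^2MD,\qquad T_0=\lceil R/(\Lambda\zeta)\rceil .$$

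Here $l$ is a suitable integer. Note that $s^3/D\le\zeta^{12}$.

**Qubits.** There are $dR$ disjoint blocks, indexed by $j\le d$ and $k\le R$. Each block has $q$ *data* qubits, one *weight* qubit and one *output* qubit. It also has $q\ell$ *sites* $(p,t)$. Each site has one *storage* qubit, one *reference* qubit and $2^l-1$ *helper* qubits. Outside the blocks there are four groups of $MR$ isolated *ballast* qubits, one group for each probe. The observable is $0$ on data and helper qubits and $\mathsf Z$ on all the others.

**Layers.** The pairs do not depend on the input. In order, the layers are:

1. a single-qubit layer;
2. for each $t\le\ell$, a layer that pairs the data qubits by $\mathcal P_t$, and then a layer that pairs data qubit $p$ with the storage qubit of site $(p,t)$;
3. a single-qubit layer, $l$ layers that join each reference qubit to its helpers along a binary tree, the same $l$ layers in reverse, and a single-qubit layer;
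4. a layer that pairs each reference qubit with its storage qubit;
5. two single-qubit layers;
6. a layer that pairs the weight qubit with the output qubit, and then a layer that pairs data qubit $1$ with the output qubit;
7. a final single-qubit layer.

All gates not specified below are the identity. The final layer applies $\mathsf H$ to each measured qubit that we do not declare *active*. If such a qubit is still in $|0\rangle$, its outcome is a fair coin.

**Gates for the input $\mathbf x$.** Consider block $(j,k)$.

- If $x_j=0$, no qubit is active.
- If $x_j=1$, the weight qubit is active and receives $\mathsf H$ in both layers of item 5. Its expectation is $\cos\varphi_{jk}$, where $\varphi_{jk}$ is the parameter between the two gates.
- If $x_j$ is a program, the data qubits receive $C_0,E_1,C_1,\dots,E_\ell,C_\ell$ in items 1 and 2. The weight qubit receives the same two gates $\mathsf H$ as above. Item 6 applies two CNOT gates onto the output qubit, which is the only active qubit.

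In the last case, $E_t$ commutes with the rotations. The data qubits therefore undergo $U_{x_j}(\alpha_{jk})$, where the angle $\alpha$ of each site is a sum of two parameters. The output qubit has expectation $\cos\varphi_{jk}\,g(x_j;\alpha_{jk})$. The weight qubit has been copied, so its expectation after the final $\mathsf H$ is zero. In all cases,

$$f(\Theta,\mathbf x)=\frac1{\sqrt R}\sum_{j,k}\cos\varphi_{jk}\;g(x_j;\alpha_{jk}),\qquad F_j=\frac1{\sqrt R}\sum_k\cos\varphi_{jk}. \tag{11}$$

**Gates for the probes.** The probes are indexed by $(u,v)\in\{\cos,\sin\}^2$. Put $A_{\cos}=\mathsf H$ and $A_{\sin}=\mathsf H\mathsf S^\dagger$. In the state $A_ve^{-i\alpha\mathsf Z/2}|+\rangle$, the observable $\mathsf Z$ has expectation $v(\alpha)$.

- Item 1 applies $\mathsf H$ to the data qubits. Each data–storage gate applies $A_v$ to the data qubit, swaps the two qubits, and applies $\mathsf H$ to the data qubit. Each storage qubit then has expectation $v(\alpha)$.
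- Item 3 prepares the reference qubit in $|+\rangle$, spreads it into a GHZ state with CNOT gates, folds it back, and applies $A_u$. Its expectation is $u(\chi)$, where $\chi$ is the sum of the $D$ parameters that the state has met.
- Item 4 applies a CNOT from the reference qubit to the storage qubit, and then $\mathsf X$ to the storage qubit. Both qubits are active.
- The ballast group of this probe is active and receives $\mathsf H$ in both layers of item 5. We call $\psi$ the parameter between the two gates.

The remaining rotations do not affect the outcomes, so

$$F_{uv}=\frac1{\sqrt R}\Big[\sum_{\text{sites}}\Phi_{uv}(\chi,\alpha)+\sum_{k\le MR}\cos\psi_{uv,k}\Big],\qquad\Phi_{uv}=u(\chi)\big(1-v(\alpha)\big). \tag{12}$$

The probes are designed to satisfy the identity

$$\sum_{u,v}(\partial_\chi\Phi_{uv})^2=(1-\cos\alpha)^2+(1-\sin\alpha)^2=3-2\sqrt2\cos(\alpha-\pi/4). \tag{13}$$

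This term enters the trace of the NTK with multiplicity $D$, and it is smallest at the $\mathsf T$ gate.

The angles $\alpha,\chi,\varphi,\psi$ are initially independent and uniform, so Assumption 2.1 holds. For each training example $a$, let $\mu_a$ be the average of $\sin^2$ over its own group of angles $\varphi$ or $\psi$. There are at most $sR$ sites. By (11) and (12), $K$ is block diagonal, with

$$K_{jj}=\mu_j,\qquad K_{\rm probes}=M\operatorname{diag}(\mu_{uv})+O(sD). \tag{14}$$

Taking expectations gives the stated bounds on $\bar K$. Adding the variances of the independent qubits and pairs gives

$$V_j=4M+O(s),\qquad V_{uv}=3M+M\mu_{uv}+O(s). \tag{15}$$

Section 3 applies with $B=s^{O(1)}\log R$. For $C_0$ large, every error of the form $O_B(N^{-1/4})$ is therefore smaller than any prescribed power of $1/s$.

### 4.4 The noise finds the T gates

For each site, put $z=\alpha-\pi/4$, taken in $[-\pi,\pi]$. Let $\langle\omega\rangle$ be the average of $\omega(z)$ over all sites. Call $\Theta$ *balanced* if $|\mu_a-1/2|\le\delta$ for all $a$.

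**Lemma 4.3 (The generator).** If $\Theta$ is balanced, then $\Theta\in\mathcal G$ and $\mathcal L\mu_a=O(\Lambda\zeta^{12})$. Moreover, for every smooth periodic $\omega$,

$$\mathcal L\langle\omega\rangle=-2\sqrt2\,\Lambda\,\langle\omega'\sin\rangle+O(\Lambda\delta)\big(\|\omega'\|_\infty+\|\omega''\|_\infty\big).$$

*Proof.* By (14) and (15), the probe blocks satisfy $K=\frac M2(1+O(\delta))$ and $V=\frac{7M}2(1+O(\delta))$ in operator norm. Since also $K_{jj}=\mu_j$, we have $\Theta\in\mathcal G$.

Equation (3) reads $K\Sigma+\Sigma K-\eta K\Sigma K=\eta KVK$, and it decouples over the blocks. On the probe block, the linear map on the left is $M(\mathrm{id}+O(\delta))$. Put $c_0=\Lambda/D=\frac74\eta^2M$. We obtain

$$\eta K^{-1}\Sigma=c_0(1+O(\delta))\quad\text{on the probe block}.$$

On the other blocks, $\eta K^{-1}\Sigma=\eta^2V_j/(2-\eta\mu_j)=O(c_0)$. For every $a$, $\eta^2(\Sigma+V)_{aa}=O(c_0)$.

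*Diffusion.* A light cone contains $O(s)$ measured qubits, so $w_{ia}=O(s^2)$ for the local estimator. For the global estimator, $w_{ia}\le R\max_\Theta V_a/(2m)=O(1)$. Since $n=O(s)$, both cases give $\nu_i=O(c_0s^3)$.

*Drift.* Let $i$ be one of the two parameters of an angle $\alpha$. With $a$ and $b$ running over the probes,

$$\beta_i=-\sum_{a,b}(\eta K^{-1}\Sigma)_{ab}\big[D\,\partial_\alpha\partial_\chi\Phi_b\,\partial_\chi\Phi_a+2\,\partial_\alpha^2\Phi_b\,\partial_\alpha\Phi_a\big]=-\Lambda\big(\sqrt2\sin z+O(\delta)\big).$$

The last step uses the derivative of (13). In the same way, $\beta_i=O(\Lambda)$ for the parameters of an angle $\chi$, and $\beta_i=O(c_0)$ for $\varphi$ and $\psi$.

*The constraint term in (4).* These bounds give

$$\mathcal L_0F_j=O(Nc_0s^3),\qquad\mathcal L_0F_{uv}=O\big(Nc_0(sD^2+Ms^3)\big)=O(Nc_0Ms^3).$$

By (14), every entry of $K^{-1}\mathcal L_0F$ is therefore $O(Nc_0s^3)$. Also, $\sum_a|J_{ia}|=O(1/N)$ for every $i$. Hence

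$$|\mathcal Lh-\mathcal L_0h|=O(c_0s^3)\,\|\nabla h\|_{\ell^1}.$$

Both claims now follow from $c_0s^3\le\Lambda\zeta^{12}$. ∎

**Lemma 4.4 (Convergence of the angles).** Let $S$ be finite and $T=ST_0$. With probability at least $1-\zeta$, we have $\tau>T$ and $\langle1-\cos\rangle=O(\zeta)$ at time $T$.

*Proof.* The drift vanishes at the unstable point $z=\pi$, so we use a test function that is large there:

$$\omega(z)=(1+\cos z+\zeta^4)^{-1/4}.$$

Its mean under the uniform law is $O(1)$, its first two derivatives are $O(\zeta^{-9})$, and $\omega'(z)\sin z\ge0$. It also satisfies

$$1-\cos z\le11\,\omega'(z)\sin z+3\zeta\,\omega(z). \tag{16}$$

Indeed, if $1+\cos z\ge\zeta^4$, then $\omega'(z)\sin z\ge\frac18\,3^{-1/4}(1-\cos z)$. Otherwise, $3\zeta\omega(z)\ge2$.

Apply Theorem 3.1 and Lemma 3.3 to the local averages $\mu_a$, $\langle\omega\rangle$ and $\langle1-\cos\rangle$. With probability at least $1-\zeta$, each of them starts within $\delta/4$ of its mean, and each of their errors in Theorem 3.1 is at most $\delta/4$. We work on this event. By the choice of $T_0$,

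$$\zeta^{-1}\le\frac{\Lambda T}{N^2S}\le2\zeta^{-1}.$$

Suppose that $t\le T$ is the first time at which $\Theta_t$ is not balanced. Then $t\le\tau$, and Lemma 4.3 gives $|\mu_a(\Theta_t)-1/2|\le\delta/2+O(\zeta^{11})<\delta$ for every $a$. This is a contradiction. Hence $\Theta_t$ is balanced for all $t\le T$, and $\tau>T$.

Lemma 4.3 now gives, for every $t\le T$,

$$\langle\omega\rangle_t+\frac{2\sqrt2\,\Lambda}{N^2S}\sum_{t'<t}\langle\omega'\sin\rangle_{t'}\le O(1)+O(\delta\zeta^{-10})=O(1).$$

Both terms on the left are nonnegative. By (16), the average of $\langle1-\cos\rangle_t$ over $t<T$ is therefore $O(\zeta)$. Thus $\langle1-\cos\rangle_t=O(\zeta)$ at some time $t<T$. Finally, $\mathcal L\langle1-\cos\rangle\le O(\Lambda\delta)$, so this quantity can increase by at most $O(\delta/\zeta)$ between $t$ and $T$. ∎

Lemma 4.4 alone does not prove (b). The sum (11) is normalized by $\sqrt R$, so small errors in the individual blocks could add up to a large one. The next lemma makes them cancel.

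**Lemma 4.5 (Exchangeability).** Fix $j$ and a time $t$. The joint law of the angles $(\alpha,\chi,\psi,\varphi)$ is invariant under permutations of $\varphi_{j1},\dots,\varphi_{jR}$ that leave all other angles fixed.

*Proof.* On the training inputs, the law of the outcomes depends only on these angles. They therefore form a Markov chain. Its initial law is invariant, so it suffices to check that its transition law commutes with the permutations.

On the training inputs, the outcome of each weight qubit is independent of all other outcomes, and each output qubit gives an independent fair coin. Hence the law of the sum of all outcomes is symmetric in $\varphi_{j1},\dots,\varphi_{jR}$. This settles the residual estimates and the global estimator.

For the local estimator, the order of the two layers in item 6 ensures that no weight qubit lies in the future light cone of a parameter of $\alpha$, $\chi$ or $\psi$. The only measured qubits in the cone of $\varphi_{jk}$ are its own weight and output qubits. The law of the corresponding derivative estimate therefore depends only on $\varphi_{jk}$, in the same way for every $k$. ∎

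### 4.5 Proof of Theorem 4.1

The structural properties were checked in Section 4.3.

**Part (a).** By (11), the entry of $\bar K_{\mathbf x}$ at example $j$ is $\bar g(x_j)/2$. Its entries at the probes vanish because $\mathbb E\cos\varphi_{jk}=0$. Also, $\bar K_{jj}=1/2$.

For $S=\infty$ and $t\ge R$, inequality (5) makes $r_t$ negligible. By (6), $f(\Theta_t,\mathbf x)$ is then within $\varepsilon/2$, with probability at least $1-\varepsilon/2$, of

$$\sum_jy_j\bar g(x_j)+\frac1{\sqrt R}\sum_{j,k}\cos\varphi_{jk}\,\big(g(x_j;\alpha_{jk})-\bar g(x_j)\big),$$

where the angles are those at initialization. The second sum has independent centered terms bounded by $2/\sqrt R$, and it has the stated variance. A sum of independent centered variables bounded by $a$ is within $1$-Wasserstein distance $O(a)$ of the centered Gaussian with the same variance [20]. This proves (a).

**Part (b).** At time $T$, put

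$$\epsilon_{jk}=g(x_j;\alpha_{jk})-g(x_j),\qquad\bar\epsilon_j=\frac1R\sum_k\epsilon_{jk},\qquad\Xi=\frac1R\sum_{j,k}\epsilon_{jk}^2 .$$

The partial derivatives of $g$ are bounded by $1$. Hence $|\epsilon_{jk}|$ is at most the sum of $|z|$ over the $q\ell$ sites of the block. The Cauchy–Schwarz inequality and $z^2\le\frac{\pi^2}2(1-\cos z)$ give $\Xi=O(s^2)\langle1-\cos\rangle$. By Lemma 4.4, $\mathbb E\,\Xi=O(s^{-4})$.

By (11),

$$f(\Theta_T,\mathbf x)-c_y(\mathbf x)=\sum_jr_j\big(g(x_j)+\bar\epsilon_j\big)+\sum_jy_j\bar\epsilon_j+\frac1{\sqrt R}\sum_{j,k}\cos\varphi_{jk}\,(\epsilon_{jk}-\bar\epsilon_j).$$

We bound the three terms in turn.

The first is at most $\sqrt d\,|r_T|$ in modulus. By Lemmas 4.4 and 3.4(3), $T\le\sigma$ with probability $1-O(\zeta)$. By (14) and (15), $\Gamma=O(M^3)$, so $\eta\Gamma=O(1/M)$. Since $T\ge R$, Lemma 3.4(2) gives $\mathbb E[d\,|r_T|^21_{T\le\sigma}]=O(s^{-4})$.

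The second is at most $\sqrt\Xi$ in modulus, because $\|y\|_1\le1$.

For the third, Lemma 4.5 lets us apply independent uniform permutations to the $d$ groups of weights without changing its law. Condition on all the angles before permuting. The contributions of different $j$ are then independent and centered. The variance of the $j$th is

$$\frac1{R(R-1)}\sum_k\Big(\cos\varphi_{jk}-\frac{F_j}{\sqrt R}\Big)^2\sum_k(\epsilon_{jk}-\bar\epsilon_j)^2\le\frac2R\sum_k\epsilon_{jk}^2 .$$

The third term thus has second moment at most $2\,\mathbb E\,\Xi$.

Since $\varepsilon\ge1/s$, Chebyshev's inequality bounds the probability of an error larger than $\varepsilon$ by $O(s^{-2})$. This is at most $\varepsilon$ when $C_0$ is large. ∎

### 4.6 Proof of Corollary 4.2

A quantum computer can run (1) and then estimate $f(\Theta_T,x)$, so the problem is in BQP.

For hardness, let the matchings alternate between the odd and the even edges of a line. Consider two consecutive stages of a program, with all angles equal to $\pi/4$.

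- If the Clifford layer between them is $\mathsf S^\dagger$ on every qubit, the $\mathsf T$ gates cancel. The two stages then implement a controlled-$\mathsf Z$ on any chosen edge, or the identity.
- If there is no controlled-$\mathsf Z$ and one $\mathsf S^\dagger$ is replaced by $\mathsf H$, they implement $\mathsf{THT}$ on that qubit.

Arbitrary single-qubit Clifford gates can be inserted between such pairs of stages. The gate $\mathsf{THT}$ is not Clifford, and its inverse equals $\mathsf S^\dagger\,\mathsf{THT}\,\mathsf S^\dagger$. The single-qubit Clifford group is a maximal proper closed subgroup of $SO(3)$, so these gates generate a dense subgroup.

By the Solovay–Kitaev theorem [21], every instance of a BQP problem can therefore be compiled in polynomial time into a program $x$ with $g(x)\ge0.9$ on yes instances and $g(x)\le-0.9$ on no instances. Now apply Theorem 4.1(b) with $d=1$, $y_1=1$, $\varepsilon=0.1$, $S=1$ and $R$ polynomial in $q\ell$. ∎

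## 5 Conclusions

The number of shots affects what a wide quantum neural network computes, and not only how accurately it computes it. For times much shorter than $NS$, a fixed number of shots reproduces the Gaussian limit. On the time scale $N^2S$, the noise moves the parameters by amounts of order one and changes the kernel. In the network of Theorem 4.1, this motion takes uniformly random rotations to the $\mathsf T$ gates of a universal circuit. Unless BQP = BPP, a classically computable Gaussian limit therefore does not imply that fixed-shot training can be simulated classically. This is consistent with the theorems of [1–3], whose noise is absent or decays with time.

The result is a separation in principle. The network and the probes are engineered, and the polynomial exponents are very large. The training inputs are classically easy and differ from the hard inputs on which the network is then correct. Several questions remain open.

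- Does the same effect occur in a single training run whose examples are drawn from the distribution of the hard test inputs?
- Which kernels does the generator (4) select for architectures used in practice? Does the drift improve their generalization, or does it lead towards barren plateaus?
- What is the law of the trained network for times much longer than $N^2S$?
- What is the limit for the global estimator with $S\ll m$, where the noise in the derivatives dominates?

## References

[1] F. Girardi, G. De Palma. Trained quantum neural networks are Gaussian processes. *Commun. Math. Phys.* 406, 92 (2025). arXiv:2402.08726.

[2] A. Melchor Hernandez, F. Girardi, D. Pastorello, G. De Palma. Quantitative convergence of trained quantum neural networks to a Gaussian process. *Ann. Henri Poincaré* (2025). arXiv:2412.03182.

[3] A. Melchor Hernandez, D. Pastorello, G. De Palma. Efficient classical computation of the neural tangent kernel of quantum neural networks. arXiv:2508.04498.

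[4] Y. Liu, S. Arunachalam, K. Temme. A rigorous and robust quantum speed-up in supervised machine learning. *Nat. Phys.* 17, 1013 (2021).

[5] E. Gil-Fuster, C. Gyurik, A. Pérez-Salinas, V. Dunjko. On the relation between trainability and dequantization of variational quantum learning models. ICLR (2025).

[6] A. Jacot, F. Gabriel, C. Hongler. Neural tangent kernel: convergence and generalization in neural networks. NeurIPS (2018).

[7] A. Angrisani et al. Classically estimating observables of noiseless quantum circuits. arXiv:2409.01706.

[8] M. Cerezo et al. Does provable absence of barren plateaus imply classical simulability? arXiv:2312.09121.

[9] G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process. COLT (2020).

[10] A. Damian, T. Ma, J. D. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS (2021).

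[11] Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. arXiv:2110.06914.

[12] T. Zhang et al. On the learning dynamics of two-layer linear networks with label noise SGD. arXiv:2603.10397.

[13] G. S. Katzenberger. Solutions of a stochastic differential equation forced onto a manifold by a large drift. *Ann. Probab.* 19, 1587 (1991).

[14] R. Sweke et al. Stochastic gradient descent for hybrid quantum-classical optimization. *Quantum* 4, 314 (2020).

[15] J. Liu, Z. Lin, L. Jiang. Laziness, barren plateau, and noise in machine learning. arXiv:2206.09313.

[16] J. Liu et al. Stochastic noise can be helpful for variational quantum algorithms. arXiv:2210.06723.

[17] M. Schuld, V. Bergholm, C. Gogolin, J. Izaac, N. Killoran. Evaluating analytic gradients on quantum hardware. *Phys. Rev. A* 99, 032331 (2019).

[18] H. J. Kushner. *Approximation and Weak Convergence Methods for Random Processes*. MIT Press (1984).

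[19] S. Aaronson, D. Gottesman. Improved simulation of stabilizer circuits. *Phys. Rev. A* 70, 052328 (2004).

[20] L. H. Y. Chen, L. Goldstein, Q.-M. Shao. *Normal Approximation by Stein's Method*. Springer (2011).

[21] C. M. Dawson, M. A. Nielsen. The Solovay–Kitaev algorithm. *Quantum Inf. Comput.* 6, 81 (2006).
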